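# Stagewise shifts: Sharp mesh-independent iteration counts for nonconvex optimal control with bounded smooth data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of iterations needed to compute an approximate stationary point of a nonconvex optimal control problem with $N$ time steps. The data have three bounded derivatives, the costs are nonnegative, and a change of control has bounded effect on the dynamics and can lower the running cost only by a bounded amount. No convexity, second-order sufficiency or accurate initial guess is assumed.

For a gradient tolerance $\epsilon$ in the discrete $L^q$ norm, the count is of order
$$\epsilon^{-3/2}\cdot\min\{N,1/\epsilon\}^{\max\{0,\,1-3/(2q)\}}.$$
On fine meshes this is $\epsilon^{-7/4}$ in $L^2$ and $\epsilon^{-5/2}$ in the maximum norm. The upper bound is attained by a Newton method that shifts the Hessian separately at each time step. The lower bound holds for all randomized methods that evaluate the stage costs simultaneously, once per iteration. It uses a free initial state and large state and control dimensions.

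We also prove that Newton methods which convexify with a multiple of the identity, and take step sizes at most one, have no mesh-independent bound in the maximum norm. As an application of the upper bound we obtain a mesh-independent count for the barrier problem with control bounds.

## 1 Introduction

Let $h=1/N$. Our subject is the discretized control problem
$$
\min_{u}\ J(u):=\Phi(y_N)+h\sum_{t=1}^N L_t(y_{t-1},u_t),\qquad y_t=y_{t-1}+h\,a_t(y_{t-1},u_t),\qquad y_0=u_0. \tag{1}
$$
The unknowns are the controls $u_1,\dots,u_N\in\mathbb R^d$ and the initial state $u_0\in\mathbb R^n$. If the initial state is prescribed, the block $u_0$ is deleted. After a translation, the initial guess is $u=0$. We write $|\cdot|$ for the Euclidean norm.

**Assumption A.** The functions $a_t,L_t,\Phi$ are of class $C^3$, and their derivatives of orders one to three have operator norm at most $C_0$. Further, $L_t\ge0$, $\Phi\ge0$, $J(0)\le C_0$, and for all arguments $(y,x)$
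$$|a_t(y,x)-a_t(y,0)|\le C_0,\qquad L_t(y,0)-L_t(y,x)\le C_0 .$$

With the weights $w_0=1$ and $w_t=h$ for $t\geq 1$, define
$$\|v\|_q:=\Big(\sum_t w_t|v_t|^q\Big)^{1/q},\qquad \|v\|_\infty:=\max_t|v_t|,\qquad g_t(u):=\frac1{w_t}\nabla_{u_t}J(u).$$
The weights sum to at most $2$. The vector $g$ is the discrete counterpart of the gradient in function space. The task is to find $u$ with $\|g(u)\|_q\le\epsilon$.

In one *iteration* a method chooses one argument for each $L_t$ and then receives the values and derivatives at these $N$ arguments. The lower bound allows derivatives of all orders and complete knowledge of $a_t$ and $\Phi$. Our method evaluates each of $a_t,L_t,\Phi$ at most once per iteration, with two derivatives. Arithmetic is exact, and convex subproblems are solved exactly.

**Motivation.** Neuenhofen [1] compares his penalty-barrier method with Ipopt [2] on eleven discretized control problems. Ipopt solves two of them and reaches 10000 iterations on five. He suggests that the cause is the treatment of indefinite Hessians: Ipopt adds a multiple of the identity, whereas his method uses a sparse semidefinite approximation. He also notes the absence of iteration bounds for nonlinear programs. This raises two questions. Is a single shift really inferior to a local convexification? And what iteration count can any method guarantee as the mesh is refined?

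**Results.** Put
$$\mathcal K(N,\epsilon,q):=\epsilon^{-3/2}\cdot\min\{N,1/\epsilon\}^{\gamma},\qquad \gamma:=\max\Big\{0,\ 1-\frac{3}{2q}\Big\},\qquad 1\le q\le\infty .$$
Theorem 3.4 shows that $O(\mathcal K)$ iterations suffice, with a constant depending only on $C_0$. Theorem 4.3 shows that $\Omega(\mathcal K)$ iterations are necessary if the initial state is free, $n$ and $d$ are unrestricted, and $C_0$ exceeds an absolute constant. Thus the optimal count stops growing with the mesh once $h\approx\epsilon$.

Theorem 5.2 treats Newton methods with one convexifying shift and step sizes at most one. The worst-case orders on sufficiently fine meshes compare as follows.

| Norm | Optimal count | Single shift |
|---|---|---|
| $1\le q\le 3/2$ | $\epsilon^{-3/2}$ | no separation claimed |
| $q=2$ | $\epsilon^{-7/4}$ | at least $\epsilon^{-2}$ |
| $3/2<q<\infty$ | $\epsilon^{-5/2+3/(2q)}$ | at least $\epsilon^{-q}$ |
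| $q=\infty$ | $\epsilon^{-5/2}$ | unbounded in $N$ |

Since $q-\frac52+\frac3{2q}=\frac{(2q-3)(q-1)}{2q}$, a single shift is suboptimal for every $q>3/2$.

**Idea.** Descent in $J$ controls the gradient only on average, because one time step has weight $h$. We therefore descend until the time steps with a large gradient have total length $O(\epsilon)$. Any change of the controls at these steps moves the states and adjoints by $O(\epsilon)$. Hence they can be repaired independently, all at once. The lower bound shows that about $1/\epsilon$ time intervals of length $\epsilon$ may have to be treated one after another.

### 1.1 Literature review

The classical mesh-independence principle for Newton's method is due to Allgower, Böhmer, Potra and Rheinboldt [3]; see [4] for control problems. It describes convergence near a regular solution. A basic difficulty in control is the two-norm discrepancy [5]: the objective need not be twice differentiable in $L^2$.

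Cubic regularization needs $O(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz [6], and this order is optimal [7]. For (1) the Lipschitz constant in $\|\cdot\|_2$ can grow like $\sqrt N$, which gives $O(N^{1/4}\epsilon^{-3/2})$ for $q=2$. Steepest descent gives the mesh-independent bound $O(\epsilon^{-2})$. Iteration bounds for nonconvex barrier methods are given in [8, 9], but they are not uniform in the mesh. The exponent $7/4$ also occurs for first-order methods with Lipschitz Hessians, see [10], for a different reason.

The closest earlier work is that of Gratton, Jerad and Toint [11] on adaptive regularization in Banach spaces. Applied in $L^3$, their approach gives the evaluation count $O(\epsilon^{-3/2})$ for $q\le 3/2$, so the first row of the table is not new. We know of no earlier mesh-independent bound in the maximum norm under comparable assumptions, and of no sharp bound for $q>3/2$.

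Several of our tools have precedents. Elementwise trust regions and regularization appear in [12, 13], and sparsity-preserving convexification in [14]. Our subproblem and its rounding follow the semidefinite relaxation of the $L_p$ Grothendieck problem [15]. Changing a control on a short set of times is the classical strong variation, used algorithmically in [16]. The link function and the random rotation in Section 4 follow Carmon, Duchi, Hinder and Sidford [7]. Our addition is a chain with several length scales that alternates between controls and states.

### 1.2 Structure

Section 2 describes the method, and Section 3 bounds its iteration count. Section 4 proves the matching lower bound. Section 5 analyses the single shift. Section 6 treats control bounds and the cost of an iteration.

## 2 Newton method with stagewise shifts

Define the Hamiltonians $\mathcal H_t(y,x,\lambda):=L_t(y,x)+\lambda^{\mathsf T}a_t(y,x)$ and the adjoints
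$$\lambda_N=\nabla\Phi(y_N),\qquad \lambda_{t-1}=\lambda_t+h\,\nabla_y\mathcal H_t(y_{t-1},u_t,\lambda_t).$$
For a given $u$ we call $H_t^u(x):=\mathcal H_t(y_{t-1},x,\lambda_t)$ the *frozen Hamiltonian*. By the chain rule,
$$g_0(u)=\lambda_0,\qquad g_t(u)=\nabla H^u_t(u_t)\quad(t\ge1).$$

The method uses the constant $M\ge1$ of Lemma 3.1, which depends only on $C_0$. At an iterate $u$ we solve the convex program
$$
\min_{v,\,V}\ \ \nabla J^{\mathsf T}v+\frac12\operatorname{tr}(\nabla^2J\cdot V)+\frac M3\sum_t w_t(\operatorname{tr}V_{tt})^{3/2}\qquad\text{s.t.}\quad V\succeq vv^{\mathsf T}. \tag{2}
$$
Here $V_{tt}$ is the diagonal block belonging to $u_t$. A minimizer exists because the last term dominates for large feasible $(v,V)$. Put
$$s_t:=(\operatorname{tr}V_{tt})^{1/2}\ge|v_t|,\qquad Q:=\nabla^2J+M\operatorname{diag}(w_ts_tI).$$
We will see that $Q\succeq0$ and $Qv=-\nabla J$. So (2) selects one shift per time step, and $v$ is the Newton step of the convexified problem.

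To exploit negative curvature, factor $V-vv^{\mathsf T}=\sum_i z_iz_i^{\mathsf T}$ and consider the candidates
$$\xi=v+\sum_i\sigma_iz_i. \tag{3}$$
The vector $\sigma$ runs through a sample space of four-wise independent uniform signs. Such spaces of polynomial size are explicit [17]. We compare the candidates by the model
$$p(\xi):=\nabla J^{\mathsf T}\xi+\tfrac12\xi^{\mathsf T}\nabla^2J\,\xi+\tfrac M6\|\xi\|_3^3,$$
which requires no further evaluation of the problem.

> **Algorithm 1:** Descend$(J,\theta)$
>
> 1. Set $u:=0$.
> 2. Solve (2) at $u$, obtaining $v$ and $s$.
> 3. If $\frac32M\|s\|_3^2\le\theta$, return $u+v$.
> 4. Let $\xi$ minimize $p$ among the candidates (3). Set $u:=u+\xi$ and go to 2.

Algorithm 1 also applies to a frozen Hamiltonian, regarded as a function of one block of weight one. The complete method is stated for $q\geq3/2$.

> **Algorithm 2:** Descent and repair
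>
> 1. Set $\beta:=\max\{\epsilon/(4M),\,h/2\}$ and $\eta:=\frac\epsilon4\beta^{-1/q}$.
> 2. Compute $\tilde u:=$ Descend$(J,\eta\beta^{2/3})$.
> 3. Set $B:=\{t\ge1: |g_t(\tilde u)|>\eta\}$.
> 4. For all $t\in B$ simultaneously, compute $\bar u_t:=$ Descend$(H_t^{\tilde u},\eta)$.
> 5. Set $\bar u_t:=\tilde u_t$ for $t\notin B$ and return $\bar u$.

## 3 Proof of the upper bound

We first collect the estimates that are uniform in the mesh.

**Lemma 3.1 (Uniform estimates).** *Under Assumption A there is $M\ge1$, depending only on $C_0$, such that the following holds for every $u$.*

*(a) $|D^2J(u)[v,v']|\le M\|v\|_2\|v'\|_2$ and $|D^3J(u)[v,v',v'']|\le M\|v\|_3\|v'\|_3\|v''\|_3$.*

*(b) The third derivative of $H_t^u$ has norm at most $M$, and $H_t^u(0)-\inf H^u_t\le M$.*

*(c) If $\bar u$ differs from $u$ only at the indices in $B\subset\{1,\dots,N\}$, then*
$$|g_0(\bar u)-g_0(u)|\le Mh|B|,\qquad |g_t(\bar u)-\nabla H_t^u(\bar u_t)|\le Mh|B|\quad(t\ge1).$$

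*Proof:* Let $C$ denote constants depending only on $C_0$. We use the discrete Gronwall inequality, forwards and backwards: for nonnegative sequences, $e_t\le(1+hC)e_{t-1}+hf_t$ implies $e_t\le \exp(C)\,(e_0+h\sum_j f_j)$.

(a) Append the accumulated running cost to the state, so that $J$ is a function of $y_N$ alone. The derivative bounds persist. The first variation satisfies
$$Dy_0[v]=v_0,\qquad Dy_t[v]=Dy_{t-1}[v]+h\,Da_t[\pi_t],\qquad \pi_t:=(Dy_{t-1}[v],v_t).$$
Hence $|Dy_t[v]|\le C\|v\|_1$, and $(h\sum_t|\pi_t|^k)^{1/k}\le C\|v\|_k$ for $k=1,2,3$. Define $\pi'_t,\pi''_t$ in the same way from $v',v''$.

The higher variations start at zero and obey recursions of the form $e_t=(I+h\,\partial_ya_t)e_{t-1}+hf_t$. For the second variation, $f_t=D^2a_t[\pi_t,\pi_t']$. This gives $|D^2y_t[v,v']|\le C\|v\|_2\|v'\|_2$.

For the third variation, $f_t$ is $D^3a_t[\pi_t,\pi_t',\pi_t'']$ plus three terms of the type $D^2a_t[(D^2y_{t-1}[v,v'],0),\pi_t'']$. Hölder's inequality gives $|D^3y_t[v,v',v'']|\le C\|v\|_3\|v'\|_3\|v''\|_3$. The chain rule for the terminal cost yields (a).

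(b) Since $|\lambda_N|\le C_0$ and $|\lambda_{t-1}|\le(1+hC_0)|\lambda_t|+hC_0$, we have $|\lambda_t|\le C$. Both claims now follow from Assumption A.

(c) The states satisfy
$$|\bar y_t-y_t|\le(1+hC_0)|\bar y_{t-1}-y_{t-1}|+2hC_0\mathbf 1_B(t),$$
so $|\bar y_t-y_t|\le Ch|B|$. For bounded $\lambda$, the gradient of $\mathcal H_t$ in $(y,x)$ is bounded and is Lipschitz in $(y,\lambda)$. Therefore
$$|\bar\lambda_{t-1}-\lambda_{t-1}|\le(1+hC)|\bar\lambda_t-\lambda_t|+hC|\bar y_{t-1}-y_{t-1}|+hC\mathbf 1_B(t).$$
Together with $|\bar\lambda_N-\lambda_N|\le Ch|B|$ this gives $|\bar\lambda_t-\lambda_t|\le Ch|B|$ for all $t$. The same Lipschitz property proves (c). q.e.d.

By Taylor's theorem and the duality of $\|\cdot\|_3$ and $\|\cdot\|_{3/2}$, part (a) implies
$$J(u+\xi)\le J(u)+p(\xi),\qquad \|g(u+v)-g(u)-Dg(u)v\|_{3/2}\le\tfrac M2\|v\|_3^2. \tag{4}$$

**Lemma 3.2 (One step).** *The vectors $v,s,\xi$ of Algorithm 1 satisfy*
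$$J(u+\xi)\le J(u)-\tfrac M5\|s\|_3^3,\qquad \|g(u+v)\|_{3/2}\le\tfrac32M\|s\|_3^2 .$$

*Proof:* Write (2) in the variables $v$ and $\Sigma=V-vv^{\mathsf T}\succeq0$. The objective is continuously differentiable. Its gradient is $\nabla J+Qv$ in $v$ and $Q/2$ in $\Sigma$. Optimality gives
$$Qv=-\nabla J,\qquad Q\succeq0,\qquad \operatorname{tr}(Q\Sigma)=0 .$$
Thus $Qz_i=0$ for all $i$, and every candidate solves $Q\xi=-\nabla J$. Consequently
$$p(\xi)=-\frac12\xi^{\mathsf T}Q\xi-\frac M2\sum_tw_ts_t|\xi_t|^2+\frac M6\sum_tw_t|\xi_t|^3 .$$

We average over the signs. For vectors $b_i$ and independent signs,
$$\mathbb E\Big|\sum_i\sigma_ib_i\Big|^4=\Big(\sum_i|b_i|^2\Big)^2+2\sum_{i\ne j}(b_i^{\mathsf T}b_j)^2\le3\Big(\sum_i|b_i|^2\Big)^2 .$$
Moments up to order four are the same for four-wise independent signs. For independent signs, giving $v$ a sign of its own does not change the law of $|\xi_t|$. Hence $\mathbb E|\xi_t|^2=s_t^2$ and $\mathbb E|\xi_t|^4\le3s_t^4$. By Cauchy–Schwarz, $\mathbb E|\xi_t|^3\le\sqrt3\,s_t^3$. So
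$$\mathbb E\,p(\xi)\le\Big(-\frac12+\frac{\sqrt3}6\Big)M\|s\|_3^3\le-\frac M5\|s\|_3^3 .$$
The best candidate is at least as good as the average, and (4) gives the first claim.

The equation $Qv=-\nabla J$ reads $(g+Dg\,v)_t=-Ms_tv_t$. Since $|v_t|\le s_t$, this vector has $\|\cdot\|_{3/2}$-norm at most $M\|s\|_3^2$. Now (4) gives the second claim. q.e.d.

**Lemma 3.3 (Descent phase).** *Let $J(0)-\inf J\le\Delta$. Algorithm 1 returns a point with $\|g\|_{3/2}\le\theta$ after at most $1+10\sqrt M\,\Delta\,\theta^{-3/2}$ iterations. The same holds for a frozen Hamiltonian, with $\Delta=M$.*

*Proof:* The returned point is correct by Lemma 3.2. Every earlier iteration lowers $J$ by at least
$$\frac M5\Big(\frac{2\theta}{3M}\Big)^{3/2}\ge\frac{\theta^{3/2}}{10\sqrt M}.$$
The argument uses only the bound on the third derivative, which Lemma 3.1(b) supplies for $H_t^u$. q.e.d.

We can now combine descent and repair.

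**Theorem 3.4 (Global mesh independence).** *Let Assumption A hold, with a free or prescribed initial state. Let $0<\epsilon\le1$ and $1\le q\le\infty$. A point $\bar u$ with $\|g(\bar u)\|_q\le\epsilon$ is found within $C\cdot\mathcal K(N,\epsilon,q)$ iterations, where $C$ depends only on $C_0$. For $q\ge3/2$ this is done by Algorithm 2. For $q<3/2$ it is done by Algorithm 2 with the parameters $3/2$ and $\epsilon/2$.*

*Proof:* For $q<3/2$ we have $\|g\|_q\le2\|g\|_{3/2}$, so let $q\ge3/2$.

Put $\tilde g=g(\tilde u)$. By Lemma 3.3,
$$\sum_tw_t|\tilde g_t|^{3/2}\le\beta\eta^{3/2}.$$
As $\beta<1$, this gives $|\tilde g_0|\le\eta$. It also gives $h|B|\le\beta$. If $\beta=h/2$, then $B$ is empty. In either case $Mh|B|\le\epsilon/4$.

Let $\hat g$ arise from $\tilde g$ by replacing the entries $t\in B$ with $\nabla H_t^{\tilde u}(\bar u_t)$. Then $|\hat g_t|\le\min\{\eta,|\tilde g_t|\}$ for all $t$. For finite $q$ it follows that
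$$\|\hat g\|_q\le\big(\eta^{q-3/2}\cdot\beta\eta^{3/2}\big)^{1/q}=\eta\beta^{1/q}=\epsilon/4 .$$
For $q=\infty$ we have $\|\hat g\|_\infty\le\eta=\epsilon/4$. Lemma 3.1(c) gives $\|g(\bar u)-\hat g\|_\infty\le\epsilon/4$. Hence $\|g(\bar u)\|_q\le\epsilon/4+2\cdot\epsilon/4\le\epsilon$.

Step 2 takes $O(1+\beta^{-1}\eta^{-3/2})$ iterations, step 3 takes one, and step 4 takes $O(1+\eta^{-3/2})$. Finally,
$$\beta^{-1}\eta^{-3/2}=8\,\epsilon^{-3/2}\beta^{-\gamma},\qquad \beta^{-1}\le4M\min\{N,1/\epsilon\}.$$
q.e.d.

## 4 Proof of the lower bound

### 4.1 Construction

Let $0<\epsilon\le1/16$. Choose an integer $m$ with $1\le m\le\min\{N,1/(16\epsilon)\}$, and put
$$\theta:=\epsilon(4m)^{1/q}\le\tfrac14 .$$
Let $r\le1$ be the smallest power of two with $r^2\ge4\theta$.

**The link.** Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\varphi:\mathbb R\to[0,4]$ with the following properties:

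- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $\varphi'\ge1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.

Following [7], let $\Lambda(a,b):=\psi(-a)\varphi(-b)-\psi(a)\varphi(b)$. Then $|\Lambda|\le4$, and
$$
\Lambda=0\ \text{ if }|a|\le\tfrac12,\qquad \partial_a\Lambda,\ \partial_b\Lambda\le0,\qquad \partial_b\Lambda\le-1\ \text{ if }|a|\ge1\ge|b|. \tag{5}
$$
All derivatives of $\Lambda$ are bounded, and so are $a\,\partial_a\Lambda$ and $b\,\partial_b\Lambda$.

**The chain.** A *segment* is the following list of coordinates, each of which carries a scale:

1. $r^{-3}$ control coordinates of scale $r$;
2. control coordinates of the scales $2r,4r,\dots,1$, omitted if $r=1$;
3. one state coordinate of scale $1$.

Concatenate $m$ segments. Number the coordinates $i=1,\dots,K$ and call their scales $r_i$. Then $K-1\ge mr^{-3}$.

Let $n=d$, and let $e_1,\dots,e_K\in\mathbb R^d$ be orthonormal. At an argument $(y,x)$ put $\zeta_i=e_i^{\mathsf T}x$ for control coordinates and $\zeta_i=e_i^{\mathsf T}y$ for state coordinates. With $\zeta_0=r_0=1$ define
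$$F_l(y,x):=\sum_{i\in\text{segment }l}r_i^3\,\Lambda\Big(\frac{\zeta_{i-1}}{r_{i-1}},\frac{\zeta_i}{r_i}\Big),\qquad l=1,\dots,m. \tag{6}$$
Within a segment $\sum r_i^3\le4$, so $|F_l|\le16$.

**The problem.** For $R\ge1$ let $\chi(x)=\chi_0(|x|/R)$ and $P(x)=R\,P_0(|x|/R)$. The smooth function $\chi_0$ has values in $[0,1]$, equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$. The smooth function $P_0$ is nondecreasing, vanishes on $[0,1]$ and has slope $1$ on $[2,\infty)$. Put
$$G_l(y,x):=\chi(y)\chi(x)F_l(y,x).$$
The bounds on $\Lambda$ give an absolute constant $C_1\ge1$, independent of $R$, with
$$|y^{\mathsf T}\nabla_yG_l|\le C_1,\qquad |x^{\mathsf T}\nabla_xG_l|\le C_1. \tag{7}$$
We take $R=C_1/\epsilon$.

Form $m$ disjoint blocks of $\lfloor N/m\rfloor$ time steps. Each block has weight at least $1/(2m)$. Set
$$a_t=0,\qquad \Phi=P,\qquad L_t(y,x)=16+G_l(y,x)+P(x)\quad\text{for $t$ in block $l$},$$
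and $L_t=0$ for the remaining steps. The state is constant, $y_t=y=u_0$.

This problem satisfies Assumption A with an absolute constant. Indeed, $r_i\le2r_{i-1}$, so the $k$-th derivative of term $i$ in (6) is $O(r_i^{3-k})$. Terms with even $i$ depend on disjoint sets of orthonormal coordinates, and so do terms with odd $i$. This bounds the second and third derivatives of $F_l$. Its gradient is $O((\sum r_i^4)^{1/2})=O(1)$. The derivatives of $\chi$ and $P$ are bounded uniformly in $d$ and $R$. Finally, $L_t\ge0$ and $L_t(y,0)\le32$.

### 4.2 Analysis

**Lemma 4.1 (Stationary points lie at the end of the chain).** *If $\|g(u)\|_q\le\epsilon$, then $|y|<2R$ and $|e_K^{\mathsf T}y|\ge1$.*

*Proof:* We begin with an observation. Suppose that $|\nabla P(x)+b|\le\vartheta\le\frac14$ and $|x^{\mathsf T}b|\le C_1$. The gradient $\nabla P(x)$ vanishes for $|x|\le R$ and is radial otherwise. Taking the radial component gives $|\nabla P(x)|\le\vartheta+\epsilon<1$. Hence
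$$|x|<2R,\qquad \chi=1\text{ near }x,\qquad |b|\le2\vartheta+\epsilon .$$

We have $g_0=\nabla P(y)+b_0$, where $b_0=h\sum_t\nabla_yL_t(y,u_t)$. By (7) the observation applies with $\vartheta=\epsilon$. So $|y|<2R$, $\chi=1$ near $y$, and $|b_0|\le3\epsilon$.

Call a time step *good* if $|g_t|\le\theta$. By Markov's inequality the other steps weigh at most $1/(4m)$; for $q=\infty$ there are none. So the good steps of each block weigh at least $1/(4m)$. At a good step of block $l$, the observation gives $\chi=1$ near $u_t$ and
$$|\nabla_xF_l(y,u_t)|\le3\theta<r^2. \tag{8}$$

We show by induction on $l$ that the state coordinate ending segment $l$ has modulus at least $1$. The coordinate preceding the segment has this property, by the induction hypothesis or because $\zeta_0=1$.

Consider a good step of block $l$. Suppose some control coordinate of the segment has $|\zeta_i|<r_i$, and take the first one. By (5), $\partial F_l/\partial\zeta_i\le-r_i^2\le-r^2$, contradicting (8). In particular, the last control coordinate has modulus at least $1$.

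Now let $i$ be the state coordinate ending the segment, and suppose $|\zeta_i|<1$. By (5), each good step of block $l$ contributes at most $-h$ to $e_i^{\mathsf T}b_0$. Every other step contributes at most $0$, because $\chi=1$ near $y$ and $\chi(u_t)\ge0$. Thus $e_i^{\mathsf T}b_0\le-1/(4m)\le-4\epsilon$, contradicting $|b_0|\le3\epsilon$. q.e.d.

**Lemma 4.2 (One link per iteration).** *Let $d=K+\lceil72R^2r^{-2}\log(16NK^2)\rceil$, and let $(e_1,\dots,e_K)$ be a uniformly random orthonormal system. For any method with at most $K-1$ iterations, the output satisfies $|y|>3R$ or $|e_K^{\mathsf T}y|<1$ with probability at least $3/4$.*

*Proof:* We may assume that the method takes exactly $K-1$ iterations. We regard its output $y$ as an argument of iteration $K$.

Consider a simulated run in which iteration $k$ is answered with only the terms $i\le k$ of (6). In this run the arguments of iteration $k$ depend only on the random seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-K$.

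A uniform unit vector $e$ in dimension $D$ satisfies $\Pr(|e^{\mathsf T}z|\ge\rho|z|)\le2\exp(-D\rho^2/2)$, see [18]. So for a state or control argument $z$ of iteration $k$ with $|z|\le3R$, and for $i\ge k$,
$$\Pr\big(|e_i^{\mathsf T}z|\ge r/2\big)\le2\exp\Big(-\frac{(d-K)r^2}{72R^2}\Big)\le\frac1{8NK^2}.$$
There are at most $2NK^2$ such events. With probability at least $3/4$, none occurs.

In that case, consider an argument $(y,x)$ of iteration $k$. If $|y|>3R$ or $|x|>3R$, the cutoff vanishes near it. Otherwise all terms $i>k$ of (6) vanish near it, by (5). Hence the simulated answers are the true answers, for derivatives of every order. By induction the two runs coincide. The case $k=i=K$ is the claim about the output. q.e.d.

**Theorem 4.3 (Optimality).** *Let $0<\epsilon\le1/16$, $1\le q\le\infty$ and $N\ge1$. For every randomized method with at most $2^{-14}\mathcal K(N,\epsilon,q)$ iterations there is a problem (1) on which its output has $\|g\|_q>\epsilon$ with probability at least $3/4$. The problem satisfies Assumption A with an absolute constant. It has a free initial state and dimensions $n=d\le\epsilon^{-O(1)}\log(2N)$.*

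*Proof:* The minimality of $r$ gives $r^2<16\theta\le64\,\epsilon\,m^{1/q}$. Therefore
$$K-1\ge mr^{-3}\ge2^{-9}\epsilon^{-3/2}m^{1-3/(2q)}.$$
For $q\le3/2$ take $m=1$. Otherwise take $m=\min\{N,\lfloor1/(16\epsilon)\rfloor\}\ge\min\{N,1/\epsilon\}/32$. In both cases $K-1\ge2^{-14}\mathcal K$.

By Lemmas 4.1 and 4.2 the method fails with probability at least $3/4$ on the random problem. By averaging, it does so on some fixed problem. The numbers $K$, $R$ and $1/r$ are polynomial in $1/\epsilon$, which bounds the dimension. q.e.d.

## 5 Failure of a single shift

A *single-shift method* is any iteration of the form
$$(\nabla^2J+h\delta_kI)\,v^k=-\nabla J,\qquad \nabla^2J+h\delta_kI\succeq0,\qquad u^{k+1}=u^k+\alpha_kv^k,\qquad0<\alpha_k\le1, \tag{9}$$
with the derivatives taken at $u^k$. The numbers $\delta_k$ and $\alpha_k$ may be chosen with full knowledge of the problem. Descent is not required, and rejected steps are not counted. The class contains inertia correction with backtracking, as in [2]. With $\alpha_k=1$ it contains exact Euclidean trust-region and cubic regularization steps.

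**Example problem.** Fix a smooth $W\ge0$ that is constant on $(-\infty,-1]$ and on $[2,\infty)$ and has $W'(x)=-x^2$ on $[0,1]$. Let
$$J(u)=h\sum_{t=1}^NW(u_t). \tag{10}$$
The control is scalar and there is no state. After translating any initial guess to zero, Assumption A holds with a constant depending only on $W$.

The mechanism is as follows. Controls of order one have negative curvature and force a large shift. The large shift slows down the controls near zero. These then reach order one in a steady stream and keep the shift large.

If $u^k_t\in(0,1]$, then (9) forces $\delta_k>2u_t^k$ and $v_t^k=(u_t^k)^2/(\delta_k-2u_t^k)$. Put $b_k:=2/\delta_k$. The reciprocal $z=1/u_t^k$ satisfies $z>b_k$ and is mapped to
$$T_k(z)=z-\frac{\alpha_kz}{\delta_kz-2+\alpha_k},\qquad\text{where}\quad T_k'(z)=1+\frac{\alpha_k(2-\alpha_k)}{(\delta_kz-2+\alpha_k)^2}. \tag{11}$$
The map $T_k$ is an increasing bijection from $(b_k,\infty)$ onto $(0,\infty)$, and $0<z-T_k(z)\le b_k$.

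**Lemma 5.1 (Distortion).** *Let $1\le R\le2$, $0<\kappa\le1$ and $0<b_j\le R$ for all $j<k$. The preimage of $[R,R+\kappa]$ under $T_{k-1}\circ\dots\circ T_0$ is a closed interval in $[1,2k+3]$ of length at least $\kappa^2/6$. If $1/u_t^0$ lies in it, then $1/u_t^k\in[R,R+\kappa]$.*

*Proof:* Drop the index $j$ and let $T(z)>R$. By (11),
$$\log T'(z)\le(z-T(z))\frac{2}{z(\delta z-2)}\le(z-T(z))\frac{R}{z(z-R)}\le\int_{T(z)}^z\frac{R\,dx}{x(x-R)}=\log\frac{1-R/z}{1-R/T(z)} .$$
Hence taking preimages does not decrease the measure $(1-R/z)\,dz$ of an interval in $[R,\infty)$. The final preimage therefore has length at least
$$\int_R^{R+\kappa}(1-R/z)\,dz\ge\frac{\kappa^2}{2(R+\kappa)}\ge\frac{\kappa^2}6 .$$
Each inverse map moves points upward by at most $2$, which locates the interval. All intermediate values are at least $1$. So the control stays in $(0,1]$, where (11) applies. q.e.d.

**Theorem 5.2 (Mesh dependence).** *Apply any single-shift method to (10), and let $K\ge1$ be an integer. The following holds for all $k\le K$.*

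*(a) If $u_t^0=t/N$ and $N\ge150K^4$, then $\|g(u^k)\|_\infty\ge1/9$.*

*(b) If $u_t^0=(1+4Kt/N)^{-1}$ and $N\ge24K^3$, then $\|g(u^k)\|_q\ge\frac19(48K)^{-1/q}$ for all $q$.*

*(c) If all $\alpha_j=1$, $u_t^0=(1+t/8)^{-1}$ and $N\ge16K+8$, then $\|g(u^k)\|_\infty\ge1/4$.*

*Proof:* In (a) and (b), the reciprocals $1/u_t^0$ meet every closed subinterval of $[1,2K+3]$ of length $1/(6K^2)$. In (b) this follows from the spacing $4K/N$. In (a), since $2K+3\le5K$, the subinterval corresponds to a range of $t$ of length at least $N/(150K^4)\ge1$.

Let $R_k=1+k/K$, and suppose that $0<b_j\le R_k$ for all $j<k$. Lemma 5.1 with $\kappa=1/K$ gives a time step with $1/u_t^k\in[R_k,R_{k+1}]$. This step forces $0<b_k<R_{k+1}$. By induction the supposition holds for all $k\le K$.

Now use Lemma 5.1 with $R=R_k$ and $\kappa=1$. It gives an interval in $[1,2K+3]$ of length at least $1/6$. Every step whose initial reciprocal lies there has $u_t^k\in[\frac13,1]$, and hence $|g_t(u^k)|\ge\frac19$. In (a) there is at least one such step. In (b) there are at least $\lfloor N/(24K)\rfloor\ge N/(48K)$.

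For (c), suppose that $0<b_j\le2$ for all $j<k$. With $\alpha=1$ and $z>b$ we have $\delta z-1\ge z/b$. So (11) gives
$$\log T'(z)\le\frac{z-T(z)}{z(\delta z-1)}\le\int_{T(z)}^z\frac{2\,dx}{x^2}.$$
Along an orbit ending in $[1,2]$, these integrals add up to at most $2$. The preimage of $[1,2]$ under $T_{k-1}\circ\dots\circ T_0$ therefore has length at least $\exp(-2)>1/8$. It lies in $[1,2k+2]\subset[1,1+N/8]$, so it contains an initial reciprocal. For that step $u_t^k\in[\frac12,1]$. This gives $|g_t(u^k)|\ge\frac14$ and $0<b_k<2$, which continues the induction. q.e.d.

Part (a) concerns one fixed problem and one fixed linear initial guess. At the tolerance $1/10$, every single-shift method needs $\Omega(N^{1/4})$ iterations, while Algorithm 2 needs $O(1)$. Part (b) gives the entries $\epsilon^{-q}$ in the table of Section 1. Part (c) shows that exact trust-region and cubic regularization methods can need $\Omega(N)$ iterations in the maximum norm.

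## 6 Practical enhancements

### 6.1 Control bounds and the barrier problem

The maximum norm matters for interior-point methods, because it yields multipliers of the correct sign at every time step. Suppose that the controls, now called $x_t$, must lie in $[-1,1]^d$. Assume that the data are $C^3$ on this domain with derivatives of orders one to three bounded by $C_0$. Assume also $L_t,\Phi\ge0$ and $J(0)\le C_0$.

**Corollary 6.1 (Barrier problem).** *Let $0<\epsilon\le\tau\le1$. Within $C\epsilon^{-5/2}$ iterations, where $C$ depends only on $C_0$ and $d$, one finds interior controls and positive multipliers $\mu_L,\mu_R$ such that, at every time step and in every component,*
$$\nabla_x\mathcal H_t-\mu_L+\mu_R=0,\qquad|\mu_L(1+x)-\tau|\le\epsilon/2,\qquad|\mu_R(1-x)-\tau|\le\epsilon/2 .$$
*The state and adjoint equations hold exactly. If the initial state is free, then $|\lambda_0|\le\epsilon$.*

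*Proof:* Add $-\tau\sum_i\log(1-x_i^2)$ to $L_t$ and substitute $x_i=\tanh u_i$. The barrier becomes $2\tau\sum_i\log\cosh u_i$. It is nonnegative, vanishes at zero and has bounded derivatives. So Assumption A holds with a constant depending only on $C_0$ and $d$. The adjoint equation is unchanged.

Apply Theorem 3.4 with $q=\infty$. For one component, let $G$ be the derivative of the original Hamiltonian in $x$. Then $e:=(1-x^2)G+2\tau x$ satisfies $|e|\le\epsilon$. The numbers
$$\mu_L=\frac{\tau+e/2}{1+x},\qquad\mu_R=\frac{\tau-e/2}{1-x}$$
are positive and satisfy $\mu_L-\mu_R=G$. q.e.d.

These are the perturbed optimality conditions used in [1], specialized to control bounds.

### 6.2 Work that is linear in the mesh size

The semidefinite program (2) is expensive for large $N$. It can be replaced by an inner iteration with a mesh-independent total count. Let $\hat p(v):=p(v)+\frac M6\|v\|_3^3$, and take gradients in the inner product of $\|\cdot\|_2$.

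Starting from $v=0$, apply proximal gradient steps of length $1/M$ to $\hat p$, keeping the cubic term exact. Each step needs one Hessian-vector product, obtained from a forward and a backward sweep, and one scalar quadratic equation per time step. By Lemma 3.1(a),
$$\hat p(v^+)\le\hat p(v)-\tfrac M2\|v^+-v\|_2^2,\qquad\|\nabla\hat p(v^+)\|_2\le2M\|v^+-v\|_2 .$$
Stop when $\|\nabla\hat p(v)\|_2\le\theta/4$, where $\theta$ is the tolerance of Algorithm 1. Then (4) gives
$$J(u+v)\le J(u)+\hat p(v)-\tfrac M6\|v\|_3^3,\qquad\|g(u+v)\|_{3/2}\le\tfrac\theta2+\tfrac32M\|v\|_3^2 .$$
Move to $u+v$, and return this point if $3M\|v\|_3^2\le\theta$.

As before, there are $O(1+\theta^{-3/2})$ outer iterations. Every inner step except the last of its loop lowers $\hat p$ by at least $\theta^2/(128M)$, and this decrease is passed on to $J$. So there are $O(1+\theta^{-2})$ inner steps in total. With this variant, Theorem 3.4 holds with $N\cdot\operatorname{poly}(n,d,1/\epsilon)$ arithmetic operations and square roots, in addition to the evaluations.

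## 7 Final remarks

Under Assumption A, nonconvex optimal control admits a global mesh-independent iteration bound in every $L^q$ norm, and we have determined its order. The way the Hessian is convexified matters for this bound. Stagewise shifts with a final repair attain the optimal count. A single shift with step sizes at most one misses it for every $q>3/2$. This supports the criticism of the identity shift in [1]. We have not analysed the particular projection used there, and we do not claim that Theorem 5.2 explains its measurements.

Three restrictions remain. First, the lower bound uses a free initial state and dimensions that grow with $1/\epsilon$ and $\log N$. For a prescribed initial state or a fixed small dimension, the optimal count may be lower. Second, an iteration is charged in full even when only a few stages are evaluated, so Theorem 4.3 does not bound the number of individual stage evaluations. Third, state and path constraints are covered only through smooth penalty terms that satisfy Assumption A, and the constant then depends on the penalty weight. Hard state constraints and differential-algebraic dynamics would need a substitute for Lemma 3.1(c).

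## References

[1] M. Neuenhofen. PPD-IPM: Outer primal, inner primal-dual interior-point method for nonlinear programming. arXiv:1803.01829, 2018.

[2] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math. Program.* 106, 2006.

[3] E. L. Allgower, K. Böhmer, F. A. Potra and W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.* 23, 1986.

[4] A. L. Dontchev, W. W. Hager and V. M. Veliov. Uniform convergence and mesh independence of Newton's method for discretized variational problems. *SIAM J. Control Optim.* 39, 2000.

[5] K. Malanowski. Two-norm approach in stability and sensitivity analysis of optimization and optimal control problems. *Adv. Math. Sci. Appl.* 2, 1993.

[6] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

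[7] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[8] G. Haeser, H. Liu and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Math. Program.* 178, 2019.

[9] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404.

[10] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[11] S. Gratton, S. Jerad and Ph. L. Toint. An adaptive regularization method in Banach spaces. *Optim. Methods Softw.* 38, 2023.

[12] A. R. Conn, N. I. M. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of minimization algorithms for convex constraints using a structured trust region. *SIAM J. Optim.* 6, 1996.

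[13] X. Chen, Ph. L. Toint and H. Wang. Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities. *SIAM J. Optim.* 29, 2019.

[14] R. Verschueren, M. Zanon, R. Quirynen and M. Diehl. A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control. *SIAM J. Optim.* 27, 2017.

[15] G. Kindler, A. Naor and G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Math. Oper. Res.* 35, 2010.

[16] D. Q. Mayne and E. Polak. First-order strong variation algorithms for optimal control. *J. Optim. Theory Appl.* 16, 1975.

[17] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[18] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
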